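# A Nearly Optimal Lower Bound for Solving Sparse Symmetric Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article studies how many evaluations are needed to solve a nonlinear system whose Jacobian is symmetric, sparse, and has its spectrum in \([\mu,\kappa\mu]\) with \(\mu>0\). Suppose that the sparsity pattern is known and has at most \(s\) entries per row. A linear system can then be solved with \(s^2+1\) evaluations for every \(\kappa\). We prove that almost nothing of this advantage survives for nonlinear systems. For every \(\delta>0\) there is an \(s=O(1/\delta)\) such that, for large \(\kappa\), every deterministic or randomized method needs \(\kappa^{1/2-\delta}\) evaluations in the worst case to halve the initial error. This holds in dimension polynomial in \(\kappa\). It also holds when the potential is a sum of convex element functions and each evaluation returns all derivatives of every element at separately chosen points. With \(s=O(\ln\kappa)\) and quasi-polynomial dimension, the bound is of order \(\sqrt\kappa/\ln^7\kappa\). A matrix-free method that ignores the pattern needs only \(O(\sqrt\kappa)\) evaluations. Finally, some positive power of the condition number is needed even for a five-point stencil with 43 unknowns per grid point, at polynomially small relative error. The hard systems are infinitely differentiable, but the Lipschitz constant of the Jacobian is allowed to grow with \(\kappa\).

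**Keywords:** symmetric system; sparse Jacobian; matrix-free method; partial separability; evaluation complexity

**MSC:** 65H10; 90C25; 90C60

## 1. Introduction

We are concerned with the system

\[ F(x)=0,\qquad x\in\mathbb R^n, \tag{1} \]

where the Jacobian \(J(x)\) is symmetric and satisfies

\[ \mu I\preceq J(x)\preceq\kappa\mu I,\qquad x\in\mathbb R^n, \tag{2} \]

for some \(\mu>0\). Then \(F\) is the gradient of a strongly convex potential \(\varphi\), and (1) has a unique solution \(x^*\).

Sabi'u et al. [1] solve symmetric systems by a hybrid conjugate gradient (CG) method based on the difference quotient of Li and Fukushima [2]. Their motivation is that a large system should be solved without forming a matrix, and they name complexity analysis as a subject for future work. However, the discretized boundary value problems that they mention have sparse Jacobians with a known pattern, and so do several of their test problems. For such systems the matrix is cheap. With at most \(s\) nonzero entries per row, the columns can be divided into \(s^2\) groups with disjoint supports in each group, and one difference per group estimates the whole Jacobian [3,4]. In particular, \(s^2+1\) evaluations determine a linear system exactly. When \(\varphi\) is a sum of small convex element functions, one can also learn each element separately, as in the partitioned quasi-Newton methods of Griewank and Toint [5]. This leads to a basic question about the approach of [1]: *how many evaluations does a matrix-free method lose by ignoring a known sparse structure?*

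For general systems satisfying (2), Nesterov's method [6] halves the error with \(O(\sqrt\kappa)\) evaluations of \(F\), and this order is optimal [7,8]. The known lower bounds do not settle the sparse case. The standard example in [8] is a tridiagonal linear system, so it can be identified with four evaluations. It is hard only for methods whose steps lie in the span of previous residuals. The usual extensions to arbitrary methods, including randomized methods and methods using second derivatives [9–11], hide the example behind an unknown orthogonal transformation, and this destroys the sparsity. Complexity results for derivative-free solvers [12], for classical CG formulas [13] and for indefinite symmetric systems [14] do not address a known pattern either.

There is also evidence that structure can remove the polynomial dependence on \(\kappa\). Separable convex problems with suitable linear constraints can be solved at a cost logarithmic in the accuracy [15]. Dong et al. [16] minimize a sum of convex elements with a total number of element subgradients that is nearly linear in the sum of the element dimensions, without any condition number. For bounded elements this is the work of polylogarithmically many full evaluations. Their calls are made one after another, and it is natural to ask whether they can be grouped into that many evaluations of the whole system.

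We show that they cannot. For each integer \(r\ge13\) and all large \(\kappa\), we construct systems satisfying (2) in dimension at most \(\kappa^{3r}\), with a common pattern of at most \(9r+9\) entries per row. On these systems every method needs at least

\[ \frac{10^{-8}\,\kappa^{1/2-6/r}}{r^4\ln^3\kappa} \]

evaluations in the worst case to halve the error (Theorem 1). The method may be randomized, may store and compute whatever it likes, and may ask for all derivatives of all elements in each evaluation. Thus the best exponent of \(\kappa\) tends to \(1/2\) as the number of entries per row increases. With logarithmically many entries per row, sparse Newton and partitioned quasi-Newton methods can save at most a polylogarithmic factor over a matrix-free method in the worst case. Theorem 2 gives a smaller polynomial lower bound on a two-dimensional grid, at polynomially small relative error. As in the classical bounds [7,8], the class of systems carries no bound on the Lipschitz constant of \(J\).

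The proof uses four familiar ideas: a chain that is discovered one piece at a time [8,17], pointer chasing [18], disjoint caps cut from a convex set [19], and Shamir's sharing of a secret by means of a line [20]. The new ingredient is a way to combine them in a convex potential that is sparse and has only a small loss in conditioning. This construction replaces the hidden orthogonal transformation.

Section 2 describes the methods and constructs the systems. Section 3 proves the lower bound, Section 4 transfers it to a grid, and Section 5 concludes.

## 2. A Class of Sparse Symmetric Systems

All norms are Euclidean.

### 2.1. The Structure and the Methods

A family \(\mathcal S=(S_1,\dots,S_M)\) of nonempty subsets of \(\{1,\dots,n\}\) is called a *\(d\)-structure* if every set has at most \(d\) members and every index belongs to at most three sets. We write \(x_{S}\) for the subvector of \(x\) indexed by \(S\).

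**Assumption 1.** *We have \(\kappa\ge4\) and \(F=\nabla\varphi\), where*

\[ \varphi(x)=\sum_{e=1}^M f_e(x_{S_e})+\frac\mu2\|x\|^2,\qquad \mu=\frac3{\kappa-1}. \tag{3} \]

*Here \(\mathcal S\) is a \(d\)-structure, and every element \(f_e\) is nonnegative and infinitely differentiable, with \(0\preceq\nabla^2f_e\preceq I\).*

Since \(3+\mu=\kappa\mu\), Assumption 1 implies (2). The structure determines a sparsity pattern for \(J\) with at most \(3d\) entries per row. The lower bound applies to every method of the following form.

**Algorithm 1** General method with \(T\) rounds.

- **step 0:** Receive \(\mathcal S\) and \(\kappa\), draw a random seed, and set \(k=1\).
- **step 1:** For every \(e\), choose a point \(p_e^k\in\mathbb R^{S_e}\) as a measurable function of the seed and all previous answers.
- **step 2:** For every \(e\), receive the value and all derivatives of \(f_e\) at \(p_e^k\).
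- **step 3:** If \(k<T\), increase \(k\) by one and return to step 1.
- **step 4:** Output a point \(\hat x\), again a measurable function of the seed and the answers.

The choice \(p_e^k=x_{S_e}\) yields \(\varphi(x)\), \(F(x)\), \(J(x)\) and all higher derivatives. Hence each evaluation of the system, including one made in a line search or a difference quotient, takes at most one round.

### 2.2. The Hidden Paths

The idea of the construction is as follows. The solution is close to one, on average, along many hidden paths in a known graph. At each node of a path, the next step is stored in one of many caps of a convex set. It can be read only with a code, which changes from stage to stage. A single path carries no information about the code, so reading ahead is unlikely to succeed. To keep the potential convex, using a code must involve auxiliary unknowns, which we call keys. The correct keys are shared by all paths and are therefore cheap. Evading the hidden constraints requires different keys for different paths and is therefore expensive.

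Fix an integer \(r\ge13\) and a number \(\kappa\ge4\) such that

\[ T=\left\lfloor\frac{10^{-8}\,\kappa^{1/2-6/r}}{r^4\ln^3\kappa}\right\rfloor\ge1. \tag{4} \]

By Bertrand's postulate there is a prime \(P\in[\kappa,3\kappa]\). Put

\[ q=\lceil\kappa^{2/r}\rceil,\quad \ell=\lceil\log_2P\rceil,\quad m=r\ell,\quad K=4(T+1),\quad H=Km,\quad A=P(H+1). \]

Since \(H\le8Tm\), \(q\le2\kappa^{2/r}\) and \(\ell\le4\ln\kappa\), we have

\[ Hq^3(rm)^{3/2}\le64\,T\kappa^{6/r}r^4\ell^{5/2}\le\frac{\sqrt\kappa}{20000}. \tag{5} \]

In particular, \(\kappa\ge4\cdot10^8\) and \(2\le q<P\). Let \([q]=\{0,\dots,q-1\}\).

For \(j=1,\dots,K\), the *\(j\)th secret* is a pair \((\alpha^j,\beta^j)\in[q]^r\times\mathbb Z_P^r\). We call \(\alpha^j\) the *code*, and we set \(\alpha^0=\beta^0=0\). For \(v\in\mathbb Z_P\), define the *share*

\[ c^j(v)=\beta^j-v\alpha^j\in\mathbb Z_P^r. \tag{6} \]

We write a share as a string of \(m\) bits, with \(\ell\) bits for each component.

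A *node* is a triple \(\nu=(t,v,W)\) with \(0\le t\le H\), \(v\in\mathbb Z_P\) and \(W\in\{0,1\}^{2m}\). Its *layer* is \(t\), and its *stage* is \(\lfloor t/m\rfloor\). A node with \(t<H\) is *inner*. An inner node has two successors \(\nu^\sigma=(t+1,v,W^\sigma)\), \(\sigma\in\{0,1\}\), where \(W^\sigma\) is obtained by deleting the first bit of \(W\) and appending \(\sigma\). Each node has at most two predecessors.

If \(t=jm+h\) with \(0\le h<m\), the *label* \(c(\nu)\in\mathbb Z_P^r\) is obtained by reading bits \(m-h+1,\dots,2m-h\) of \(W\) as \(r\) integers modulo \(P\). The graph and its labels do not depend on the secrets.

For each \(v\), form the bit string

\[ 0^m\,c^0(v)\,c^1(v)\cdots c^K(v), \]

and let \(W_t(v)\) consist of its bits \(t+1,\dots,t+2m\). The nodes \(\nu_t(v)=(t,v,W_t(v))\) are called *true*. For each \(v\) they form a path that starts at the known node \((0,v,0^{2m})\). We shall use two immediate facts.

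- **(P1)** A true node \(\nu_t(v)\) of stage \(j\) has label \(c^j(v)\).
- **(P2)** An inner true node \(\nu_t(v)\) of stage \(j\) and its successor \(\nu_{t+1}(v)\) are determined by \(t\), \(v\) and the shares \(c^0(v),\dots,c^{j+1}(v)\).

### 2.3. The Unknowns and the Elements

Define

\[ \theta=\frac1{10\sqrt{rmq}},\qquad \tau=\frac1{50H},\qquad \Lambda=\frac{11q^2\sqrt r}{\theta}. \]

For \(\gamma\in[q]\), let \(a(\gamma)=(1,\gamma/q,\gamma^2/q^2)\) and \(b(\gamma)=(\gamma^2/q^2,-2\gamma/q,1)\). Then

\[ \|a(\gamma)\|^2\le3,\qquad\|b(\gamma)\|^2\le6,\qquad b(\gamma')^Ta(\gamma)=\frac{(\gamma-\gamma')^2}{q^2}. \tag{7} \]

A *key* is a tuple \((j,i,\gamma,\omega)\) with \(0\le j<K\), \(1\le i\le r\), \(\gamma\in[q]\) and \(\omega\in\mathbb Z_P\). If \(\nu=(t,v,W)\) is an inner node of stage \(j\), we say that the triple \((\nu,i,\gamma)\) *uses* the key

\[ \bigl(j,\ i,\ \gamma,\ c_i(\nu)+\gamma v\bigr). \tag{8} \]

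Each key is used by at least two and at most \(mP2^{2m}\le2^{4m}\) triples. For each key, fix a binary tree of depth at most \(4m\) whose root is the key and whose leaves are these triples. Different keys have disjoint trees.

The vector \(x\) consists of the following unknowns:

- a scalar \(y_\nu\) for every node;
- a scalar \(u_w\) for every tree vertex \(w\), written \(u_{\nu,i,\gamma}\) at a leaf;
- a vector \(z_{\nu,i,\gamma}\in\mathbb R^3\) for every leaf.

We put \(z_{\nu,i,-1}=0\).

For an inner node \(\nu\), let \(p\in\mathbb R^{3r+3}\) collect \(y_\nu\), \(y_{\nu^0}\), \(y_{\nu^1}\) and \(z_{\nu,i,q-1}\) for \(1\le i\le r\). For \(\alpha\in[q]^r\) and \(\sigma\in\{0,1\}\), define the linear form

\[ \lambda_{\alpha,\sigma}(p)=y_\nu-y_{\nu^\sigma}-\frac{2q^2}\theta\sum_{i=1}^rb(\alpha_i)^Tz_{\nu,i,q-1}. \tag{9} \]

By (7), its norm is at most \(\Lambda\). Define the closed convex sets

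\[ B=\{p:\ \lambda_{\alpha,\sigma}(p)+\lambda_{\alpha',\sigma'}(p)\le0\ \text{ for all }\alpha\ne\alpha'\text{ and all }\sigma,\sigma'\}, \]

\[ B_{\alpha,\sigma}=\{p\in B:\ \lambda_{\alpha,\sigma}(p)\le\tau\}. \]

Thus \(B_{\alpha,\sigma}\) is \(B\) with one cap removed.

Each item in the following list defines an element \(e\). The set \(S_e\) consists of the unknowns that occur in the condition, and \(C_e\subset\mathbb R^{S_e}\) is the nonempty closed convex set on which the condition holds.

- **Start elements:** \(y_{\nu_0(v)}=1\), for each \(v\).
- **Key elements:** \(u_w=0\), for each root \(w\).
- **Edge elements:** \(u_{w'}\le u_w\), for each tree vertex \(w\) and each child \(w'\) of \(w\).
- **Sum elements:** \(z_{\nu,i,\gamma}-z_{\nu,i,\gamma-1}=u_{\nu,i,\gamma}\,a(\gamma)\), for each leaf.
- **Gate elements:** one for each inner node \(\nu\), on the \(3r+3\) unknowns \(p\). If \(\nu=\nu_t(v)\) is true, has stage \(j\), and \(\nu_{t+1}(v)=\nu^\sigma\), the condition is \(p\in B_{\alpha^j,\sigma}\). For every other inner node it is \(p\in B\).

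An unknown \(y_\nu\) occurs in at most its own gate, together with either two predecessor gates or one start element. A tree unknown occurs in at most three elements, and a component of \(z\) in two. Hence the sets \(S_e\) form a \((3r+3)\)-structure, which does not depend on the secrets.

There are at most \(6H\kappa(6\kappa)^{2r}\) nodes. Every tree vertex lies on a path from a root to a leaf, so each node accounts for at most \(1+3rq+rq(4m+1)\le7rqm\) unknowns. By (5),

\[ n\le\kappa^{3/2}(6\kappa)^{2r}\le\kappa^{3r},\qquad M\le3n. \tag{10} \]

It remains to define the functions. Put

\[ \eta=\min\left\{\frac\tau{2\Lambda},\ \sqrt{\frac{\mu A}{100M}}\right\}. \]

In each dimension fix a smooth, even probability density supported in the unit ball, and let \(\rho_\eta\) be its rescaling to radius \(\eta\). Set

\[ f_e=\rho_\eta*\tfrac12\operatorname{dist}(\cdot,C_e)^2. \]

Half the squared distance to a closed convex set is convex and has a 1-Lipschitz gradient. Therefore (3) satisfies Assumption 1. Since \(\rho_\eta\) has mean zero, we also have

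\[ \operatorname{dist}(p,C_e)^2\le2f_e(p)\le\operatorname{dist}(p,C_e)^2+\eta^2. \tag{11} \]

Each choice of the secrets now determines one system \(F=\nabla\varphi\).

## 3. The Lower Bound

The first lemma shows that a query to a gate tests only one code.

**Lemma 1.** *There is a measurable map \(\operatorname{sel}:\mathbb R^{3r+3}\to[q]^r\), independent of the secrets, with the following property. If \(\alpha\ne\operatorname{sel}(p)\), then for both values of \(\sigma\) the functions*

\[ \rho_\eta*\operatorname{dist}(\cdot,B_{\alpha,\sigma})^2\qquad\text{and}\qquad\rho_\eta*\operatorname{dist}(\cdot,B)^2 \]

*coincide in a neighborhood of \(p\).*

**Proof.** Let \(\Pi\) be the projection onto \(B\). By the definition of \(B\), at most one \(\alpha\) satisfies \(\max_\sigma\lambda_{\alpha,\sigma}(\Pi p)>0\). Let \(\operatorname{sel}(p)\) be this \(\alpha\), or zero if there is none.

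Suppose that \(\alpha\ne\operatorname{sel}(p)\) and \(\|p'-p\|\le2\eta\). Since \(\Pi\) is nonexpansive,

\[ \lambda_{\alpha,\sigma}(\Pi p')\le\lambda_{\alpha,\sigma}(\Pi p)+2\eta\Lambda\le\tau. \]

Thus \(\Pi p'\in B_{\alpha,\sigma}\subset B\), and \(p'\) has the same distance to both sets. The two convolutions therefore agree on the ball of radius \(\eta\) about \(p\). ∎

In the next two lemmas the secrets are arbitrary. We write \(\delta_e=\operatorname{dist}(x^*_{S_e},C_e)\).

**Lemma 2.** *The solution satisfies*

\[ \sum_e\delta_e^2+\mu\|x^*\|^2\le2\varphi(x^*)\le1.1\,\mu A. \tag{12} \]

**Proof.** The first inequality follows from (11). For the second, we construct a comparison point \(x^\circ\). Set \(y_\nu=1\) at every true node. For every inner true node \(\nu\), of stage \(j\), and every \(i\), make two further assignments:

- set \(u_w=\theta\) along the tree path from the leaf \((\nu,i,\alpha_i^j)\) to its root;
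- set \(z_{\nu,i,\gamma}=\theta a(\alpha_i^j)\) for \(\gamma\ge\alpha_i^j\).

All other unknowns are zero. The start, edge and sum conditions then hold.

At an inner node that is not true, all forms (9) are nonpositive, so the gate condition holds. At an inner true node of stage \(j\), (7) gives

\[ \lambda_{\alpha,\sigma}=1-y_{\nu^\sigma}-2\|\alpha-\alpha^j\|^2. \]

This is at most \(1\) for \(\alpha=\alpha^j\) and at most \(-1\) for every other \(\alpha\), so \(p\in B\). It is zero when \(\alpha=\alpha^j\) and \(\nu^\sigma\) is the true successor. Hence this gate condition holds too.

Only key conditions are violated. By (P1), (6) and (8), the leaf \((\nu_t(v),i,\alpha_i^j)\) uses the key \((j,i,\alpha_i^j,\beta_i^j)\), which does not depend on \(v\) or on the layer within the stage. Hence exactly \(Kr\) roots are nonzero. Since \(\mu P\ge3\),

\[ \sum_e\operatorname{dist}(x^\circ_{S_e},C_e)^2=Kr\theta^2\le\frac{\mu A}{100}. \]

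There are \(A\) true nodes, so

\[ \|x^\circ\|^2\le A\bigl(1+\theta^2r(4m+1+3q)\bigr)\le A(1+4\theta^2rmq)=1.04A. \]

Finally, \(M\eta^2\le\mu A/100\). Now (11) gives \(2\varphi(x^*)\le2\varphi(x^\circ)\le1.06\,\mu A\). ∎

**Lemma 3.** *For every \(0\le t\le H\),*

\[ Y_t:=\frac1P\sum_{v\in\mathbb Z_P}y^*_{\nu_t(v)}\ge0.9. \tag{13} \]

**Proof.** All unknowns in this proof are evaluated at \(x^*\). Fix an inner true node \(\nu=\nu_t(v)\) of stage \(j\). Let \(E(t,v)\) be the set consisting of:

- the gate of \(\nu\);
- the \(rq\) sum elements of \(\nu\);
- the edge and key elements on the tree paths from the leaves \((\nu,i,\gamma)\) with \(\gamma\ne\alpha_i^j\) to their roots.

Then \(|E(t,v)|\le1+rq+r(q-1)(4m+1)\le5rqm\).

We first bound the decrease along one step of a path. The linear map that defines a sum element has norm at most \(\sqrt5\), so its residual has norm at most \(\sqrt5\,\delta_e\). Adding these residuals over \(\gamma\) and using (7), we obtain

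\[ b(\alpha_i^j)^Tz_{\nu,i,q-1}\le\sum_{\gamma\ne\alpha_i^j}\frac{(\gamma-\alpha_i^j)^2}{q^2}\,u_{\nu,i,\gamma}+\sqrt{30}\sum_e\delta_e, \tag{14} \]

where the last sum runs over the sum elements belonging to \(\nu\) and \(i\). Following the tree path from a leaf to its root gives

\[ u_{\nu,i,\gamma}\le\sqrt2\sum_e\delta_e, \tag{15} \]

where the sum runs over the edge elements and the key element of that path. The coefficients of \(u_{\nu,i,\gamma}\) in (14) lie in \([0,1]\). The gate \(e\) of \(\nu\) gives \(\lambda_{\alpha^j,\sigma}\le\tau+\Lambda\delta_e\), where \(\nu^\sigma=\nu_{t+1}(v)\). We insert (14) and (15) into (9). Since \(2\sqrt{30}<11\), the result is

\[ y_{\nu_t(v)}-y_{\nu_{t+1}(v)}\le\tau+\Lambda\sum_{e\in E(t,v)}\delta_e. \tag{16} \]

The essential point is that each element belongs to at most \(m\) of the sets \(E(t,v)\). A gate or sum element belongs to at most one. An edge or key element of \(E(t,v)\) lies in the tree of a key

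\[ \bigl(j,\ i,\ \gamma,\ \beta_i^j+(\gamma-\alpha_i^j)v\bigr),\qquad\gamma\ne\alpha_i^j. \]

Since \(0<|\gamma-\alpha_i^j|<P\) and \(P\) is prime, this key determines both \(j\) and \(v\). Only the \(m\) layers of stage \(j\) remain possible.

By (12) and \(\mu\le4/\kappa\), we have \(\sum_e\delta_e^2\le9PH/\kappa\). The Cauchy–Schwarz inequality and (5) now give

\[
\begin{aligned}
\frac\Lambda P\sum_{t<H}\sum_v\sum_{e\in E(t,v)}\delta_e
&\le\frac\Lambda P\sqrt{5rqm\,PH}\,\sqrt{\frac{9mPH}\kappa}\\
&\le\frac{770\,Hq^3(rm)^{3/2}}{\sqrt\kappa}\le0.04.
\end{aligned}
\]

In the same way, the start elements give \(1-Y_0\le3\sqrt{H/\kappa}\le0.04\). Also \(H\tau=0.02\). Averaging (16) over \(v\) and summing over the layers before \(t\) proves (13). ∎

Let \(U\) be the set of indices of the unknowns \(y_{\nu_t(v)}\) with \(v\in\mathbb Z_P\) and \((T+1)m\le t\le H\). By Lemma 3, much of the solution lies on \(U\). The next lemma shows that little of the output does.

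**Lemma 4.** *Let the secrets be independent and uniformly distributed. For every method of the form of Algorithm 1 with \(T\) rounds,*

\[ \Pr\left(\|\hat x_U\|>\tfrac1{10}\|\hat x\|\right)<\frac1{100}. \tag{17} \]

**Proof.** It suffices to prove this for each fixed seed. For \(1\le k\le T\), define the *\(k\)th truncated system* by replacing the condition of every gate of stage at least \(k\) by \(p\in B\). By (P2), this system is determined by the first \(k\) secrets.

Consider an *auxiliary run* of the method, in which round \(k\) is answered with the elements of the \(k\)th truncated system. Its queries in round \(k\) depend only on the first \(k-1\) secrets. Its output \(\tilde x\) depends only on the first \(T\) secrets.

Fix a round \(k\), an index \(v\), and a layer \(t<H\) of stage \(j\ge k\). Let \(p\) be the query made in round \(k\) of the auxiliary run to the gate of \(\nu_t(v)\). We call the event \(\operatorname{sel}(p)=\alpha^j\) a *hit*. By (P2), \(p\) is a function of the secrets other than the \(j\)th and of the single share \(c^j(v)\). Since \(\beta^j\) is uniform, (6) shows that \(c^j(v)\) is uniform and independent of \(\alpha^j\). Hence \(p\) is independent of \(\alpha^j\), and the hit has probability \(q^{-r}\le\kappa^{-2}\). By (5), the probability that any hit occurs is at most

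\[ \frac{TPH}{\kappa^2}\le\frac{3H^2}\kappa<\frac1{200}. \]

Suppose that no hit occurs. By Lemma 1, every answer in the auxiliary run equals the answer that the actual system gives to the same query. Induction on the round shows that the two runs coincide, and so \(\hat x=\tilde x\).

Now condition on the first \(T\) secrets, which fixes \(\tilde x\). A node \(\nu=(t,v,W)\) of stage \(j\ge T+1\) can be true only if \(c^j(v)=c(\nu)\), by (P1). This has conditional probability \(P^{-r}\). Therefore the conditional expectation of \(\|\tilde x_U\|^2\) is at most \(P^{-r}\|\tilde x\|^2\). By Markov's inequality, the event \(\|\tilde x_U\|>\|\tilde x\|/10\) has probability at most \(100P^{-r}<1/200\). Adding the two probabilities proves (17). ∎

We measure the initial error from the starting point \(x_0=0\).

**Theorem 1.** *Let \(r\ge13\) be an integer, let \(\kappa\ge4\), and suppose that the number \(T\) in (4) is at least one. Then there are a \((3r+3)\)-structure in dimension \(n\le\kappa^{3r}\) and a finite family of systems satisfying Assumption 1 with this structure, such that the following holds. For every method of the form of Algorithm 1 with \(T\) rounds, some system in the family satisfies*

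\[ \Pr\left(\|\hat x-x^*\|\le\tfrac12\|x^*\|\right)<\frac1{100}. \tag{18} \]

*On that system, the event \(\|F(\hat x)\|\le\|F(0)\|/(2\kappa)\) also has probability less than \(1/100\). All Jacobians in the family satisfy (2) and share a pattern with at most \(9r+9\) entries per row.*

**Proof.** Take the family of Section 2. Since \((T+1)m=H/4\), the set \(U\) meets at least \(\frac34(H+1)\) layers. Lemma 3, the Cauchy–Schwarz inequality and Lemma 2 give

\[ \|x_U^*\|^2\ge\tfrac34\cdot0.81A\ge0.55\|x^*\|^2. \]

In particular \(x^*\ne0\) and \(\|x_U^*\|\ge0.74\|x^*\|\).

Suppose that \(\|\hat x-x^*\|\le\|x^*\|/2\). Then \(\|\hat x\|\le1.5\|x^*\|\) and

\[ \|\hat x_U\|\ge0.24\|x^*\|>\tfrac1{10}\|\hat x\|. \]

By Lemma 4, this has probability less than \(1/100\) when the secrets are random. Hence (18) holds for at least one choice of the secrets.

Finally, (2) gives \(\|F(\hat x)\|\ge\mu\|\hat x-x^*\|\) and \(\|F(0)\|\le\kappa\mu\|x^*\|\). Thus the stated residual test implies the event in (18). ∎

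**Corollary 1.** *Let \(N(s,\kappa)\) be the least number of evaluations that suffices to halve the initial error with probability at least \(1/2\), for all systems satisfying (2), in every dimension, with any given pattern of at most \(s\) entries per row. The numbers \(\mu\) and \(\kappa\) are known to the method. An evaluation may return either \(F\) alone or both \(F\) and \(J\). Then \(N(s,\kappa)\le\lceil6\sqrt\kappa\rceil\), and:*

1. *for every integer \(r\ge13\),*
\[ \liminf_{\kappa\to\infty}\frac{\ln N(9r+9,\kappa)}{\ln\kappa}\ge\frac12-\frac6r; \]
2. *there is an absolute constant \(c>0\) such that \(N(s,\kappa)\ge c\sqrt\kappa/\ln^7\kappa\) for all large \(\kappa\) and all \(s\ge9\ln\kappa+18\).*

**Proof.** Nesterov's method with constant step size uses one evaluation of \(F\) per iteration. It satisfies \(\varphi(x_k)-\varphi(x^*)\le4\kappa\mu\|x_0-x^*\|^2/(k+2)^2\); see [6,8]. Strong convexity gives \(\|x_k-x^*\|^2\le8\kappa\|x_0-x^*\|^2/(k+2)^2\), which proves the upper bound. The first lower bound is Theorem 1 with \(r\) fixed. The second is Theorem 1 with \(r=\lceil\ln\kappa\rceil\), for which \(\kappa^{6/r}\le e^6\). ∎

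## 4. Systems on a Two-Dimensional Grid

The pattern in Theorem 1 does not come from a mesh. We now show that a polynomial lower bound persists for the standard pattern of a two-dimensional difference scheme. A system has a *five-point pattern* if its unknowns are attached to the points of a rectangular grid, and the equations at each point involve only the unknowns at that point and at its four neighbors.

**Theorem 2.** *There are an absolute constant \(c>0\) and arbitrarily large numbers \(\bar\kappa\) with the following property. On a fixed grid with 43 unknowns per point and at most \(\bar\kappa\) unknowns in total, there is a finite family of infinitely differentiable symmetric systems with a five-point pattern, all satisfying (2) with \(\bar\kappa\) in place of \(\kappa\) and with a common lower spectral bound. For every randomized method that evaluates the system and all its derivatives at no more than \(\bar\kappa^{\,c}\) points, some member of the family satisfies*

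\[ \Pr\left(\|\hat X-X^*\|\le\|X^*\|/\bar\kappa\right)<\frac1{100}, \]

*where \(X^*\) is its solution and \(\hat X\) is the output.*

**Proof.** Take the systems of Section 2 with \(r=13\) and \(\kappa\) large, so that \(|S_e|\le42\). At each point \((i,e)\) of the grid \(\{1,\dots,n\}\times\{1,\dots,M\}\), place a scalar \(\xi_{i,e}\) and a vector \(w_{i,e}\in\mathbb R^{42}\). Let \(X\) collect these \(\bar n=43nM\) unknowns. Row \(i\) will carry copies of \(x_i\), and column \(e\) will carry copies of \(x_{S_e}\).

Let \(Q(X)\) be half the sum of the squares of the following quantities:

- \(\xi_{i,e}-\xi_{i,e+1}\), for \(e<M\);
- the components of \(w_{i,e}-w_{i+1,e}\), for \(i<n\);
- \(\xi_{i,e}-(w_{i,e})_h\), whenever \(i\) is the \(h\)th member of \(S_e\);
- \((w_{1,e})_h\), for \(h>|S_e|\).

Each unknown occurs in at most three of these quantities, so \(0\preceq\nabla^2Q\preceq6I\). Put \(RX=(\xi_{i,1})_{i=1}^n\). For \(x\in\mathbb R^n\), let \(Dx\) be the unique vector with \(Q(Dx)=0\) and \(RDx=x\). Each component of \(X-DRX\) is a signed sum of at most \(\bar n\) distinct quantities from the list. Hence

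\[ \|X-DRX\|^2\le2\bar n^2Q(X),\qquad\|Dx\|^2\le\bar n\|x\|^2. \tag{19} \]

Let \(f_e\) act on the first \(|S_e|\) components of \(w_{1,e}\), and define

\[ \Psi_0(X)=\sum_ef_e(w_{1,e})+\frac\mu2\|RX\|^2,\qquad\Psi=200\bar n^2Q+\Psi_0. \]

The system \(\nabla\Psi=0\) has a five-point pattern. Moreover, \(\Psi_0(Dx)=\varphi(x)\) and \(0\preceq\nabla^2\Psi_0\preceq I\). For every vector \(Z\), (19) gives

\[ \|Z\|^2\le4\bar n^2Q(Z)+2\bar n\|RZ\|^2\le\frac{2\bar n}\mu\,Z^T\nabla^2\Psi(X)Z. \]

Thus (2) holds with lower bound \(\mu/(2\bar n)\) and ratio

\[ \bar\kappa=\frac{2\bar n(1200\bar n^2+1)}\mu. \]

By (10), \(\bar n\le\bar\kappa\le\kappa^C\) for an absolute constant \(C\).

Next we compare the two solutions. Let \(G=\nabla\Psi_0(Dx^*)\), so that \(D^TG=\nabla\varphi(x^*)=0\). Lemma 3 gives \(\|x^*\|^2\ge0.81A\). Since \(\Psi_0\) is nonnegative and has a 1-Lipschitz gradient, Lemma 2 yields

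\[ \|G\|^2\le2\Psi_0(Dx^*)=2\varphi(x^*)\le2\mu\|x^*\|^2. \]

Put \(\zeta=\|X^*-DRX^*\|\). The function \(\Psi_0-\frac\mu2\|R\,\cdot\|^2\) is convex. Together with \(D^TG=0\) and (19), this gives

\[ 0\ge\Psi(X^*)-\Psi(Dx^*)\ge100\zeta^2-\|G\|\zeta+\frac\mu2\|RX^*-x^*\|^2. \]

It follows that \(\zeta\le\|G\|/100\) and \(\frac\mu2\|RX^*-x^*\|^2\le\|G\|^2/400\). Therefore

\[ \|RX^*-x^*\|\le\tfrac1{10}\|x^*\|,\qquad\|X^*\|\le2\sqrt{\bar n}\,\|x^*\|. \]

Consequently, \(\|\hat X-X^*\|\le\|X^*\|/\bar\kappa\) implies \(\|R\hat X-x^*\|\le\|x^*\|/2\).

All derivatives of \(\Psi\) at \(X\) can be computed from one round of Algorithm 1, with \(p_e\) equal to the first \(|S_e|\) components of \(w_{1,e}\). A grid method with at most \(T\) evaluations thus gives a method with \(T\) rounds and output \(R\hat X\), to which Theorem 1 applies. Finally, \(\frac12-\frac6{13}=\frac1{26}\), so \(T\ge\kappa^{1/27}\ge\bar\kappa^{1/(27C)}\) for large \(\kappa\). ∎

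In particular, no method solves all positive definite five-point systems of this block size to relative error \(\varepsilon\) with a number of evaluations polynomial in the logarithms of the dimension, the condition number and \(1/\varepsilon\).

## 5. Conclusions

A known sparsity pattern makes the number of evaluations independent of the condition number for linear systems. We have shown that this fails almost completely for nonlinear systems with a symmetric positive definite Jacobian. As the number \(s\) of entries per row increases, the worst-case exponent of \(\kappa\) approaches the value \(1/2\), which a matrix-free method already attains. Jacobians, higher derivatives, separate access to convex elements and randomization do not change this. The result gives a worst-case justification for the matrix-free approach of [1] on sparse problems, although the matching upper bound comes from Nesterov's method rather than from a CG formula.

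Several questions remain open. For fixed large \(s\), our bounds place the exponent between \(1/2-O(1/s)\) and \(1/2\). Theorem 1 concerns a single halving of the error and does not contain a factor \(\ln(1/\varepsilon)\). The construction also does not cover Jacobians of bounded bandwidth, such as those of two-point boundary value problems.
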